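# SHARP ERROR AMPLIFICATION IN THE SUBGRADIENT METHOD WITH FORCED STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly convergent subgradient algorithm of Bello Cruz and Iusem, in the inexact form given by Fu and Xu, requires the optimal value and a bound on the error of each subgradient. We determine its worst-case attainable accuracy on unconstrained Lipschitz convex problems when an error of relative size $\delta$ goes unaccounted for. With $L=\log(1/\delta)$, this accuracy is $(2+o(1))/L$ in an infinite-dimensional Hilbert space. In dimensions $1,2,3,4$ and at least $5$, its exact orders are $\delta^{1/2}$, $\delta^{1/3}$, $L^{-2}$, $(L\log^2L)^{-1}$ and $L^{-1}$. Each lower bound is produced, for an objective depending on $\delta$, by a single inexact subgradient, and also by an underestimate of the optimal value. A logarithmic lower bound follows for the projected subgradient CQ algorithm in infinite dimensions.

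**Key Words and Phrases:** Projection, $\varepsilon$-subgradient, Haugazeau's method, CQ algorithm, attainable accuracy, Whitney arc.

**2020 Mathematics Subject Classification:** 90C25, 47J25, 65K05, 28A75.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $\varphi:H\to\mathbb R$ a continuous convex function. We study the problem
$$\min_{x\in C}\varphi(x),\tag{1.1}$$
with optimal value $\varphi^*$ and solution set $S\neq\emptyset$.

The standard convergence theorem for the projected subgradient method gives weak convergence [1]. Convergence in norm can be forced by a device of Haugazeau [10], developed in [2, 12, 17]. Bello Cruz and Iusem [3] applied this device to (1.1), and Fu and Xu [9] extended their algorithm to $\varepsilon$-subgradients. Starting from $x_0\in C$, it reads
$$\begin{cases}H_n=\{x:\varphi(x_n)-\varphi^*+\langle u_n,x-x_n\rangle\le\varepsilon_n\},\\ W_n=\{x:\langle x-x_n,x_0-x_n\rangle\le0\},\\ x_{n+1}=P_{H_n\cap W_n\cap C}\,x_0.\end{cases}\tag{1.2}$$

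**Theorem 1.1.** [9, Theorem 5.3] *Assume that $\partial_\varepsilon\varphi$ is bounded on bounded sets for each $\varepsilon\ge0$. If $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$ and $\varepsilon_n\to0$, then the sequence generated by (1.2) converges in norm to $P_Sx_0$.*

To run (1.2), one must know $\varphi^*$ and a bound $\varepsilon_n$ on every subgradient error. We ask how much of Theorem 1.1 survives when this information is slightly wrong.

We take $C=H$, since with constraints nothing need survive. Indeed, for $\varphi(x)=x$, $C=[0,1]$, $x_0=1$ and $\varepsilon_0=0$, any underestimate of $\varphi^*$ makes $H_0\cap C$ empty.

**Definition 1.2.** Let $C=H$, let $\varphi$ be convex and $1$-Lipschitz, and let $\operatorname{dist}(x_0,S)\le1$. A *$\delta$-run* is a sequence generated by (1.2) with $\varepsilon_n=0$, with $\varphi^*-\delta_1$ in place of $\varphi^*$, and with $u_n\in\partial_{\delta_2}\varphi(x_n)$, where $\delta_1,\delta_2\ge0$ and $\delta_1+\delta_2\le\delta$. It ends only if $H_n\cap W_n=\emptyset$. The *attainable accuracy* is
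$$E_H(\delta)=\sup\ \inf_n\,[\varphi(x_n)-\varphi^*],$$
where the supremum is over all such $\varphi$, $x_0$ and $\delta$-runs.

For Lipschitz constant $G$ and initial distance $R$, scaling gives the value $GR\,E_H(\delta/(GR))$. We single out two kinds of $\delta$-runs.

- **Type A:** $\varphi^*$ is underestimated by $\delta$, and $u_n=\nabla\varphi(x_n)$ for all $n$.
- **Type B:** $\varphi^*$ is exact, $u_0\in\partial_\delta\varphi(x_0)$, and $u_n=\nabla\varphi(x_n)$ for all $n\ge1$.

There are two reasons to expect $E_H(\delta)=O(\delta)$. First, if $\delta$ is known and one sets $\varepsilon_n\equiv\delta$, the proof of Theorem 1.1 gives $\limsup\varphi(x_n)\le\varphi^*+\delta$. Second, Polyak's method $x_{n+1}=P_{H_n}x_n$ [15] uses the same cuts without forcing. With $\varepsilon_n=0$, $q\in S$ and $\beta_n=\varphi(x_n)-\varphi^*+\delta_1$, it satisfies
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\beta_n(\beta_n-2\delta)/\|u_n\|^2 .$$
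It therefore attains accuracy $2\delta$ without knowing $\delta$.

Our main result shows that forcing strong convergence destroys this stability. We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

**Theorem 1.3.** *Let $L=\log(1/\delta)$. For all sufficiently small $\delta>0$,*
$$E_H(\delta)\asymp\begin{cases}\delta^{1/2},&\dim H=1,\\ \delta^{1/3},&\dim H=2,\\ L^{-2},&\dim H=3,\\ (L\log^2L)^{-1},&\dim H=4,\\ L^{-1},&\dim H\ge5.\end{cases}$$
*If $\dim H=\infty$, then $L\,E_H(\delta)\to2$ as $\delta\to0$. All these statements remain true if only runs of type A, or only runs of type B, are admitted.*

The objectives in our examples depend on $\delta$. In finite dimensions they are polyhedral, and the run ends with an empty intersection. In infinite dimensions the run never ends, $\|x_n\|\to\infty$, and $\varphi(x_n)=\varphi(x_0)$ for all $n$.

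It is known that Haugazeau-type methods may stop or become unbounded when the target set is empty [2, 17]. Pang [14] obtained convergence rates and lower bounds for Haugazeau's algorithm with valid cuts. Error conditions for strongly convergent proximal algorithms were studied in [18], and the level methods of [4] avoid the use of $\varphi^*$ by changing the algorithm. We know of no earlier determination of the accuracy that (1.2) reaches with slightly invalid cuts.

Our infinite-dimensional example uses a chain of orthogonal steps, a standard tool for lower bounds [13]. The examples in dimensions $3$, $4$ and $5$ adapt the arcs constructed by Whitney [19] and by Besicovitch and Schoenberg [5].

Section 2 contains preliminaries. The lower bounds are proved in Sections 3 and 4, and the matching upper bounds in Section 5. Section 6 treats the CQ algorithm, and Section 7 concludes.

## 2. Preliminaries

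Recall that $u\in\partial_\varepsilon\varphi(x)$ means $\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\varepsilon$ for all $y$. If $\varphi$ is $1$-Lipschitz, this implies $\|u\|\le1$.

We translate so that $x_0=0$, and fix $q\in S$ with $\|q\|\le1$. For a $\delta$-run, put
$$\beta_n=\varphi(x_n)-\varphi^*+\delta_1,\qquad \ell_n(x)=\beta_n+\langle u_n,x-x_n\rangle,\qquad w_n(x)=\langle x_n,x_n-x\rangle .$$
Then $H_n=\{\ell_n\le0\}$, $W_n=\{w_n\le0\}$, and
$$\ell_n\le\varphi-\varphi^*+\delta,\qquad\text{in particular }\ \ell_n(q)\le\delta.\tag{2.1}$$
We also use the notation
$$r_n=\|x_n\|,\qquad t_n=r_n^2,\qquad s_n=\|x_{n+1}-x_n\|,\qquad e_n=w_n(q).$$
Thus $e_n>0$ means that $W_n$ has cut off the solution $q$.

**Lemma 2.1.** *Suppose that $\beta_n>0$ throughout the run and that $x_{n+1}$ exists. There are $a_n\ge0$ and $b_n>0$, with $a_0=0$, such that*
$$x_{n+1}=a_nx_n-b_nu_n,\qquad w_{n+1}=a_nw_n+b_n\ell_n.\tag{2.2}$$
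*Moreover:*

(i) *$\beta_n^2\le s_n^2\le b_n\beta_n\le t_{n+1}-t_n$;*

(ii) *if $a_n>0$, then $x_{n+1}-x_n\perp x_n$ and $s_n^2=b_n\beta_n=t_{n+1}-t_n$;*

(iii) *$a_nr_n\le r_n+b_n$ and $e_{n+1}\le a_ne_n+b_n\delta$.*

*Proof.* The optimality conditions for the projection give the first identity in (2.2), with nonnegative multipliers and $a_nw_n(x_{n+1})=b_n\ell_n(x_{n+1})=0$. We have $b_n>0$ because $P_{W_n}0=x_n\notin H_n$. The two sides of the second identity have the same gradient and vanish at $x_{n+1}$, so they agree.

Evaluating the second identity at $x_n$ gives $b_n\beta_n=s_n^2-w_n(x_{n+1})$. Also $t_{n+1}-t_n=s_n^2-2w_n(x_{n+1})$, and $\ell_n(x_{n+1})\le0$ implies $\beta_n\le s_n$. This proves (i) and (ii).

If $a_n>0$, then (ii) gives $(a_n-1)t_n=b_n\langle u_n,x_n\rangle\le b_nr_n$. This proves the first inequality of (iii). The second follows from (2.1) and (2.2). □

**Lemma 2.2.** *Suppose that $\varphi(x_n)-\varphi^*\ge\beta>0$ throughout a $\delta$-run. Then $\beta\le1$, and $r_n\ge\beta$ for $n\ge1$. If $0<\theta\le1/4$ and $\delta\le\theta\beta$, there is a first index $N\ge1$ with $e_N>\theta\beta r_N$, and $r_N\le1/(1-2\theta)$.*

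*Proof.* We have $\beta\le\|q\|\le1$, and $t_n\ge n\beta^2$ by Lemma 2.1(i).

Suppose that $e_n\le\theta\beta r_n$. If $H_n\cap W_n$ were empty, then $u_n=cx_n$ for some $c\ge0$. This would give $\delta\ge\ell_n(q)=\beta_n-ce_n\ge(1-\theta)\beta$, which is false. So $x_{n+1}$ exists, and Lemma 2.1 gives
$$t_{n+1}-r_{n+1}\le e_{n+1}\le\theta\beta(r_n+2b_n)\le\theta t_n+2\theta(t_{n+1}-t_n)\le2\theta t_{n+1}.$$
Hence $r_{n+1}\le1/(1-2\theta)$. Since $t_n\ge n\beta^2$, this cannot continue forever. □

The next lemma reduces the construction of examples to a list of affine inequalities.

**Lemma 2.3.** *Let $0<2\delta\le\beta$ and $\|q\|\le1$. Let $x_0=0,x_1,\dots$ be a finite or infinite sequence, and let $\ell_n(x)=\beta+\langle u_n,x-x_n\rangle$. Assume that:*

(i) *$\|u_0\|\le1/2$, and $\|u_n\|\le1$ for $n\ge1$;*

(ii) *$\ell_0(q)\le\delta$, and $\ell_n(q)\le0$ for $n\ge1$;*

(iii) *$\sup_{n\ne m}\ell_n(x_m)<\beta$ for every $m$;*

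(iv) *$x_{n+1}$ is the projection of $0$ onto $\{\ell_n\le0\}\cap\{w_n\le0\}$, except that this set is empty if $x_n$ is the last point.*

*Then $(x_n)$ is a $\delta$-run of type A for an objective with $\varphi(x_n)-\varphi^*\equiv\beta-\delta$. It is also a $\delta$-run of type B for an objective with $\varphi(x_n)-\varphi^*\equiv\beta$.*

*Proof.* For type A, take $\varphi=\max\{\delta,\sup_n\ell_n\}$, so that $\varphi^*=\varphi(q)=\delta$. For type B, take
$$\varphi=\max\Big\{0,\ \frac{\beta(\ell_0-\delta)}{\beta-\delta},\ \sup_{n\ge1}\ell_n\Big\},$$
so that $\varphi^*=\varphi(q)=0$.

Both functions are convex and $1$-Lipschitz. By (iii), each coincides near $x_n$ with its piece of index $n$, and $\varphi(x_n)=\beta$. In the second case $\varphi\ge\ell_0-\delta$, that is, $u_0\in\partial_\delta\varphi(0)$. In both cases $H_n=\{\ell_n\le0\}$, so (iv) completes the proof. □

## 3. Lower bound in infinite dimensions

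**Theorem 3.1.** *Let $\dim H=\infty$ and $0<\gamma\le1/2$. For all small $\delta$, there are infinite $\delta$-runs of types A and B such that $\|u_n\|\ge\gamma$, $\|x_n\|\to\infty$, and $\varphi(x_n)-\varphi^*$ is independent of $n$ and equal to*
$$\Big(2\sqrt{\tfrac{1-\gamma}{1+\gamma}}+o(1)\Big)\frac1L .$$
*Consequently, $\liminf_{\delta\to0}L\,E_H(\delta)\ge2$.*

*Proof.* Let $(f_n)_{n\ge0}$ be orthonormal, and put
$$\kappa=\frac{\sqrt{1-\gamma^2}}{\gamma}\ge1,\qquad M=\Big\lceil\Big(\frac{(1+\gamma)L}{2\kappa}\Big)^2\Big\rceil,\qquad s=M^{-1/2},\qquad\beta=\gamma s .$$
Then $\beta L\to2\sqrt{(1-\gamma)/(1+\gamma)}$, and $2\delta\le\beta$ for small $\delta$. Define
$$x_n=s(f_0+\dots+f_{n-1}),\qquad u_0=-\gamma f_0,\qquad u_n=\gamma\kappa\frac{x_n}{r_n}-\gamma f_n\quad(n\ge1),$$
where $r_n=s\sqrt n$. We verify the conditions of Lemma 2.3.

Condition (i) holds because $\|u_0\|=\gamma$ and $\|u_n\|=1$ for $n\ge1$. Next,
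$$\ell_n(x_m)=0\quad(n<m),\qquad \ell_n(x_m)=\beta-\beta\kappa\,\frac{n-m}{\sqrt n}\quad(n>m).$$
This gives (iii), since $(n-m)/\sqrt n$ increases with $n$. Both $\ell_n$ and $w_n$ vanish at $x_{n+1}$, and
$$x_1=-\frac s\gamma u_0,\qquad x_{n+1}=\Big(1+\frac\kappa{\sqrt n}\Big)x_n-\frac s\gamma u_n\quad(n\ge1).$$
These are the optimality conditions for (iv).

It remains to find $q$. Define numbers $z_n\in(0,s]$ recursively by
$$z_0=\delta/\gamma,\qquad e_n=s(z_0+\dots+z_{n-1}),\qquad z_n=\min\{s,\kappa e_n/r_n\}\quad(n\ge1).$$
If $n\ge1$ and $z_n=s$, then $\kappa e_{n+1}\ge s^2(\sqrt n+1)\ge s\,r_{n+1}$, so $z_{n+1}=s$.

If $z_n<s$ for all $1\le n\le M$, then
$$2\ge(M+1)s^2\ge e_{M+1}=\frac{s\delta}\gamma\prod_{n=1}^M\Big(1+\frac\kappa{\sqrt n}\Big).\tag{3.1}$$
Since $\log(1+x)\ge x-x^2/2$, the logarithm of the right side is at least
$$-L+2\kappa\sqrt M-O_\gamma(\log M)\ge\gamma L-O_\gamma(\log L).$$
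So (3.1) is impossible for small $\delta$. Hence $z_n=s$ for all $n\ge M$.

Put $q=\sum_n(s-z_n)f_n$. Then $\|q\|^2\le Ms^2=1$ and $w_n(q)=e_n$. Finally,
$$\ell_0(q)=\gamma z_0=\delta,\qquad\ell_n(q)=\gamma(z_n-\kappa e_n/r_n)\le0\quad(n\ge1),$$
which is (ii). The last assertion follows by letting $\gamma\to0$. □

**Example 1.** Take $\delta=10^{-16}$, $\gamma=1/2$ and $M=225$ in this construction. The logarithm of the product in (3.1) is at least $\sqrt3\,(2\sqrt{226}-2)-9>39.6$, so (3.1) fails. Thus a single subgradient error of $10^{-16}$ can leave $\varphi(x_n)-\varphi^*=1/30$ for every $n$.

## 4. Lower bounds in finite dimensions

### 4.1. Dimensions one and two

In both examples $\delta$ is small, and the conditions of Lemma 2.3 follow by substitution.

**Example 2.** In $\mathbb R$, take $\beta=\sqrt\delta$, $q=1$, $x_1=1+\beta$, and
$$\ell_0(x)=\beta-\frac{\beta x}{1+\beta},\qquad\ell_1(x)=x-1 .$$
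Here $\ell_0(q)\le\delta$, $\ell_1(q)=0$ and $H_1\cap W_1=\emptyset$. Hence $E_{\mathbb R}(\delta)\gtrsim\delta^{1/2}$.

**Example 3.** In $\mathbb R^2$, with coordinates $(\xi,\zeta)$, take
$$\beta=(\delta/16)^{1/3},\qquad x_1=(\tfrac12,0),\qquad x_2=(\tfrac12,\tfrac12),\qquad q=(\tfrac12-8\beta^2,\tfrac12-2\beta),$$
$$\ell_0=\beta(1-2\xi),\qquad\ell_1=\beta(1-2\zeta)+\tfrac12(\xi-\tfrac12),\qquad\ell_2=\beta+\tfrac12(\xi+\zeta-1).$$
The values of these functions at $q$ are $\delta$, $0$ and $-4\beta^2$, and $H_2\cap W_2=\emptyset$. Hence $E_{\mathbb R^2}(\delta)\gtrsim\delta^{1/3}$.

### 4.2. Dimensions three and higher

We now make the iterates follow a long path close to the sphere with diameter $[0,q]$, while $e_n$ triples at every step. Convexity of the objective forbids the path to return close to itself. The following discrete version of Whitney's arc has the required property.

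**Lemma 4.1.** *Let $k\in\{1,2,3\}$ and $J\ge1$. There are points $y_1,\dots,y_M\in\mathbb Z^k$, with $M\ge2^{kJ}$ and $\|y_{n+1}-y_n\|=1$, such that*
$$\max_n\|y_n\|\lesssim\begin{cases}2^J,&k=1,\\ J2^J,&k=2,\\ 2^{3J/2},&k=3,\end{cases}\tag{4.1}$$
*and, for all $m$ and all $n<M$,*
$$|m-n|\le\|y_m-y_n\|^2,\qquad m-n-\langle y_{n+1}-y_n,y_m-y_n\rangle\le\tfrac12\|y_m-y_n\|^2.\tag{4.2}$$

*Proof.* List $\{0,\dots,2^J-1\}^k$ in Hilbert order [6, 16]. In this order, consecutive points are at distance one, and the points of each dyadic cube are listed consecutively.

Put $g_j=\lceil2^{kj/2}\rceil$. Define $h(0)=0$, and $h(i)-h(i-1)=g_j$ when $i$ is an odd multiple of $2^j$. Apply $h$ to every coordinate and join consecutive points by segments. This gives a simple polygonal path in a cube of side $\sum_{j<J}2^{J-1-j}g_j$, and this side obeys the bound in (4.1). Write $\operatorname{arc}(y,y')$ for distance along the path.

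First consider distinct vertices $P,P'$. Let the smallest dyadic cube containing their preimages have side $2^{j+1}$. Then $\|P-P'\|\ge g_j$. The path leaves each dyadic cube at most once, so
$$\operatorname{arc}(P,P')\le\sum_{l\le j}2^{k(j+1-l)}g_l\lesssim2^{kj}\le\|P-P'\|^2.\tag{4.3}$$

Next let $y,y'$ lie on disjoint edges, so that $\|y-y'\|\ge1$. There are two cases.

- The edges are parallel and cross the same gap of the grid. Then both pairs of facing endpoints are within distance $\|y-y'\|$. The two arcs joining these pairs cover the arc from $y$ to $y'$.
- Otherwise, the edges have endpoints $P,P'$ with $\|y-P\|,\|y'-P'\|\le\|y-y'\|$. To see this, project onto the direction of each edge in turn.

In both cases (4.3) gives $\operatorname{arc}(y,y')\lesssim\|y-y'\|^2$. After dilating the path by a sufficiently large absolute integer, this becomes $\operatorname{arc}(y,y')\le\frac14\|y-y'\|^2$.

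Let $y_1,\dots,y_M$ be the lattice points of the dilated path, in order. Since $\|y_m-y_n\|\le|m-n|$, (4.2) holds when $y_m,y_n$ lie on disjoint edges.

Otherwise, the path from the earlier point to the later one has $i\ge1$ steps in one direction, followed by $j\ge0$ steps in a perpendicular direction. Then $|m-n|=i+j\le i^2+j^2$. The left side of the second inequality is nonpositive if $m<n$. If $m>n$, it equals $j\le(i^2+j^2)/2$. □

**Theorem 4.2.** *For small $\delta$, runs of either type give*
$$E_H(\delta)\gtrsim\begin{cases}L^{-2},&\dim H\ge3,\\ (L\log^2L)^{-1},&\dim H\ge4,\\ L^{-1},&\dim H\ge5.\end{cases}$$

*Proof.* We work in the subspace $\mathbb R^2\times\mathbb R^k$, where $k\in\{1,2,3\}$, and take $q=((1,0),0)$. Use the path of Lemma 4.1 with the least $J\ge1$ such that $2^{kJ}\ge L$. Fix a sufficiently small absolute constant $\omega>0$. The implied constants in the construction do not depend on $\omega$. Put
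$$s=\frac{\omega}{\max_n\|y_n\|},\qquad\beta=\frac{s^2}2,\qquad e_n=3^{n-M}s^2\quad(1\le n\le M).$$
By (4.1), $\beta$ is at least of the asserted order. It therefore suffices to verify the conditions of Lemma 2.3.

*The iterates.* For $t\in[\frac12,\frac34]$, define
$$\pi_n(t)=\Big(t-e_n,\ \sqrt{t-(t-e_n)^2-s^2\|y_n\|^2}\Big).$$
The radicand is at least $1/8$. The point $x=(\pi_n(t),sy_n)$ satisfies $\|x\|^2=t$ and $\langle x,x-q\rangle=e_n$.

For $m\ne n$, write $D=\|y_m-y_n\|$. Then $D\ge1$ and $sD\le2\omega$. If $|t'-t|\le2s^2|m-n|$, the first inequality of (4.2) gives
$$\|\pi_m(t')-\pi_n(t)\|\lesssim|t'-t|+s^2+\omega sD\lesssim\omega sD.\tag{4.4}$$

Set $t_1=1/2$. By (4.4) and the intermediate value theorem, we can successively choose $t_{n+1}\in[t_n+s^2,t_n+2s^2]$ such that
$$t_{n+1}-t_n=s^2+\|\pi_{n+1}(t_{n+1})-\pi_n(t_n)\|^2=s^2(1+O(\omega^2)).\tag{4.5}$$
These intervals stay in $[\frac12,\frac34]$, because $(M-1)s^2\le4\omega^2$ by (4.2).

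Put $x_n=(\pi_n(t_n),sy_n)$. Equation (4.5) says that $t_{n+1}-t_n=s_n^2$, that is, $x_{n+1}-x_n\perp x_n$.

*The cuts.* Define
$$\ell_0=2\beta w_1,\qquad\ell_n=\frac\beta{s_n^2}(w_{n+1}-3w_n)\quad(1\le n<M),\qquad\ell_M=\beta-\frac12w_M .$$
Then $\ell_n(x_n)=\beta$ for all $n$. The gradients are
$$u_0=-2\beta x_1,\qquad u_n=\frac\beta{s_n^2}(3x_n-x_{n+1}),\qquad u_M=\frac12x_M .$$

Since $\|3x_n-x_{n+1}\|^2=4t_n+s_n^2\le4$, condition (i) holds. Condition (ii) holds because $\ell_0(q)=3^{1-M}s^4\le\delta$ and $\ell_n(q)=0$ for $n\ge1$.

The point $x_1$ is the projection of $0$ onto $\{\ell_0\le0\}$. For $1\le n<M$, both $\ell_n$ and $w_n$ vanish at $x_{n+1}=3x_n-(s_n^2/\beta)u_n$. Also $\ell_M\ge\beta$ on $\{w_M\le0\}$. This proves (iv).

For (iii), we must show that $\langle u_n,x_m-x_n\rangle<0$ whenever $m\ne n$. For $n=0$, this follows from $\|x_m-x_1\|=O(\omega)$. For $n=M$, it follows from $r_m<r_M$. For $1\le n<M$ and $m=0$, the inner product equals $-2\beta t_n/s_n^2$. In the remaining cases, (4.4), (4.5) and (4.2) give
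$$\begin{aligned}\langle3x_n-x_{n+1},x_m-x_n\rangle&=t_m-t_n-\|x_m-x_n\|^2-\langle x_{n+1}-x_n,x_m-x_n\rangle\\&=s^2\big[m-n-D^2-\langle y_{n+1}-y_n,y_m-y_n\rangle+O(\omega^2D^2)\big]\\&\le s^2D^2\big(-\tfrac12+O(\omega^2)\big)<0.\end{aligned}$$
This completes the proof. □

## 5. Matching upper bounds

Throughout this section, $(x_n)$ is an arbitrary $\delta$-run with $\varphi(x_n)-\varphi^*\ge\beta>0$ for all $n$. Our task is to bound $\beta$.

### 5.1. Arbitrary dimension

**Theorem 5.1.** *If $\beta\le1/4$, then $L\le2/\beta+3\log(1/\beta)+9$. Consequently, $E_H(\delta)\le(2+o(1))/L$, uniformly in $H$.*

*Proof.* We may assume that $\delta\le\beta^2$. Apply Lemma 2.2 with $\theta=\beta$. Then $r_N\le1+4\beta\le2$.

For $1\le n<N$, put $\Delta=r_{n+1}-r_n$. Lemma 2.1 and $r_n\ge\beta$ give
$$a_n\le1+\frac{t_{n+1}-t_n}{\beta r_n}\le1+\frac{2\Delta}\beta+\frac{\Delta^2}{\beta^2}\le\exp(2\Delta/\beta).$$
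Iterating $e_{n+1}\le a_ne_n+b_n\delta$ and using $\sum_{n<N}b_n\le t_N/\beta$, we obtain
$$\beta^2r_N<e_N\le\frac{\delta\,t_N}\beta\exp(2r_N/\beta).$$
Thus $\beta^3\le2\delta\exp(2/\beta+8)$, which is the first assertion. For each fixed $c>2$, it excludes $\beta=c/L$ once $\delta$ is small. □

### 5.2. Dimensions one and two

From now on we may assume that $\delta\le\beta/4$. Take $N$ from Lemma 2.2 with $\theta=1/4$, so that $r_N\le2$.

Let $p-1$ be the last index $n<N$ with $a_ne_n\le0$. Such an index exists because $a_0=0$. By Lemma 2.1, $e_p\le b_{p-1}\delta\le\delta t_p/\beta$. Hence
$$0<\frac{e_p}{r_p}\le\frac{2\delta}\beta,\qquad\text{and}\qquad a_n>0,\quad0<e_n\le\frac{\beta r_n}4\quad(p\le n<N).\tag{5.1}$$
In particular, $p=N$ implies $\beta^2<8\delta$.

**Theorem 5.2.** *We have $E_{\mathbb R}(\delta)\lesssim\delta^{1/2}$ and $E_{\mathbb R^2}(\delta)\lesssim\delta^{1/3}$.*

*Proof.* If $p<N$, the nonzero vectors $x_p$ and $x_{p+1}-x_p$ are orthogonal. So $p=N$ in dimension one.

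In dimension two, it remains to treat $p<N$. Write $x_{p+1}=x_p+s_p\tau$. In the orthonormal basis $(x_p/r_p,\tau)$, the vector $x_{p+1}-q$ has coordinates $(e_p/r_p,z)$ for some $z$, and
$$e_{p+1}=e_p+s_pz .$$
Since $\|x_{p+1}-q\|\ge\beta$ and $e_p/r_p\le\beta/4$, we have $|z|\ge\beta/2$.

If $z<0$, then $e_{p+1}>0$ gives $\beta^2/2\le s_p|z|<e_p\le4\delta/\beta$. If $z>0$, then Lemma 2.1 gives
$$\frac{s_p\beta}2\le e_{p+1}-e_p\le b_p\Big(\frac{e_p}{r_p}+\delta\Big)\le\frac{3s_p^2\delta}{\beta^2}.$$
As $s_p\le2$, both cases yield $\beta^3\le12\delta$. □

### 5.3. Dimensions three and four

For $X>0$, put
$$\Phi_1(X)=\sqrt X,\qquad\Phi_2(X)=X/\log^2(2+X).$$
We use the elementary properties
$$\Phi_k(2X)\le2\Phi_k(X),\qquad\Phi_k(\lambda X)\lesssim\sqrt\lambda\,\Phi_k(X)\ \ (0<\lambda\le1),\qquad\log^4(2X)\lesssim\Phi_k(X)\ \ (X\ge1).\tag{5.2}$$

Besicovitch and Schoenberg [5] showed that no plane arc $f$ satisfies $\|f(t)-f(t')\|^2\ge|t-t'|$ for all $t,t'$. We need a quantitative discrete version of this fact.

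**Lemma 5.3.** *Let $k\in\{1,2\}$. If unit vectors $v_1,\dots,v_n\in\mathbb R^{k+1}$ satisfy $\|v_i-v_j\|^2\ge|i-j|/X$ for all $i,j$, then $n\lesssim1+\Phi_k(X)$.*

*Proof.* For $k=1$, the points are $X^{-1/2}$-separated on a circle, and the claim follows.

Let $k=2$. Call a finite sequence $(z_i)$ in $\mathbb R^2$ *spread* if $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$. Let $g(J)\ge\pi$ be the infimum of
$$4^{-J}\operatorname{area}\Big(\bigcup_iB(z_i,2^J)\Big)$$
over spread sequences of length $4^J$. We first show that $g(J)\gtrsim(J+1)^2$.

Fix such a sequence. Let $D(x)=\min_i\|x-z_i\|$, attained at an index $i_0=i_0(x)$. For $0\le j<J$, divide the indices into $4^{J-j}$ consecutive blocks $I$ of length $4^j$. For each block, define the compactly supported Lipschitz function
$$f_I(x)=\max\Big\{0,\ \max_i\big[4^{j+1}-\operatorname{dist}(i,I)-2\|x-z_i\|^2\big]\Big\}.$$

Suppose that $f_I(x)>0$ and that $i$ attains the inner maximum. Comparing $i$ with $i_0$ gives
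$$2\|x-z_i\|^2-2D(x)^2\le|i-i_0|\le(\|x-z_i\|+D(x))^2.$$
Thus $\|x-z_i\|\le3D(x)$, and so $\|\nabla f_I\|\le12D$ almost everywhere. Positivity of $f_I(x)$ also gives $D(x)<2^{j+1}$ and
$$\operatorname{dist}(i_0,I)\le\operatorname{dist}(i,I)+4\|x-z_i\|^2\le3\cdot4^{j+1}.$$
So, for fixed $j$, only boundedly many $f_I$ are positive at any point.

On $\bigcup_{i\in I}B(z_i,2^j)$ we have $f_I\ge4^j$. Hence $\|f_I\|_{L^2}\ge8^j\sqrt{g(j)}$. Apply the planar Sobolev inequality $\|f\|_{L^2}\lesssim\|\nabla f\|_{L^1}$ [8, Section 4.5] and sum over the blocks:
$$4^J\sqrt{g(j)}\lesssim\int_{\{D<2^{j+1}\}}2^{-j}D(x)\,dx .$$
Summed over $j<J$, these integrands are at most $4$ and vanish outside $\{D<2^J\}$. Therefore
$$g(J)\ge c\sum_{j<J}\sqrt{g(j)}$$
for an absolute $c>0$. Induction gives $\sqrt{g(J)}\ge\min\{1,c/4\}(J+1)$.

Now cover the unit sphere by six caps, each of which projects bi-Lipschitzly to a coordinate plane. One cap contains $n'\ge n/6$ of the $v_i$. Projecting, dilating and renumbering them gives a spread sequence in a disc of radius $O(\sqrt X)$. Its first and last points show that $n'\lesssim1+X$. Choose $J$ with $4^J\le n'<4^{J+1}$. Then
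$$4^J(J+1)^2\lesssim(\sqrt X+2^J)^2\lesssim1+X,$$
and hence $n\lesssim1+\Phi_2(X)$. □

**Theorem 5.4.** *If $\dim H=k+2$ with $k\in\{1,2\}$, then*
$$\log(\beta/\delta)\lesssim\Phi_k(1/\beta).\tag{5.3}$$
*Consequently, $E_{\mathbb R^3}(\delta)\lesssim L^{-2}$ and $E_{\mathbb R^4}(\delta)\lesssim(L\log^2L)^{-1}$ for small $\delta$.*

*Proof.* Rescaling by $\|q\|$ divides both $\beta$ and $\delta$ by $\|q\|$. By (5.2), we may therefore assume that $\|q\|=1$. We may also assume that $\delta\le\beta^3/48$, since otherwise (5.3) is immediate. Then $p<N$.

We attach an iterate to each doubling of the error, and count these iterates with Lemma 5.3.

*Step 1: The doublings.* Put $A_n=a_n\cdots a_{N-1}$ for $p\le n\le N$, with $A_N=1$. Put $Q_j=\beta_j/A_{j+1}$ for $p\le j<N$. Lemma 2.1 gives
$$A_nw_n=A_mw_m+\sum_{j=m}^{n-1}\frac{s_j^2}{Q_j}\ell_j\qquad(p\le m\le n\le N).\tag{5.4}$$
Taking gradients with $n=N$, we get
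$$A_mr_m\le2+\sum_{j=m}^{N-1}\frac{s_j^2}{Q_j}.\tag{5.5}$$

Let $Z=\sum_{j=p}^{N-1}s_j^2/Q_j$. Evaluate (5.4) at $q$, and use (5.1) and (5.5):
$$\beta^2/4<e_N\le A_pe_p+\delta Z\le(3\delta/\beta)(2+Z).$$
Thus $Z\ge\beta^3/(24\delta)$. Since $\sum_{j<N}s_j^2\le4$, some $Q_j$ is at most $96\delta/\beta^3$.

Let $\mathcal I$ be the set of integers $i$ with $96\delta/\beta^3\le2^i\le\beta^2/4$. Then
$$\log(\beta/\delta)\lesssim\#\mathcal I+\log(2/\beta).\tag{5.6}$$
For $i\in\mathcal I$, let $m(i)$ be the last $j\in[p,N)$ with $Q_j\le2^i$. This is nondecreasing in $i$. Put
$$V_i=\sum_{m(i)<j<N}\frac{2^is_j^2}{Q_j},\qquad Y_i=s_{m(i)}^2+V_i\le4 .$$

Write $m=m(i)$. Since $2^iA_{m+1}\ge\beta_m$, (5.5) gives $\beta_mr_m\le\beta^2/2+V_i$. Hence
$$V_i\ge\beta_mr_m/2.\tag{5.7}$$

Suppose that $m<n<N$ and $\beta_n\le2\beta_m$. By (2.1), $\ell_j(x_n)\le4\beta_m$ for all $j$. Evaluating (5.4), with initial index $m+1$, at $x_n$ gives $-w_{m+1}(x_n)\le4V_i$. Equivalently,
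$$t_n-t_{m+1}\le\|x_n-x_{m+1}\|^2+8V_i .$$
It follows that
$$t_n-t_m\le2\|x_n-x_m\|^2+8Y_i.\tag{5.8}$$

*Step 2: Coordinates on a sphere.* For $p\le m<N$, we have $e_m=\|x_m-q/2\|^2-1/4>0$. Let $\tilde x_m$ be the point nearest to $x_m$ on the sphere with diameter $[0,q]$. Then
$$\|x_m-\tilde x_m\|\le e_m\le\beta r_m/4 .$$
Write
$$\tilde x_m=\sin\vartheta_m\,(\sin\vartheta_m\,q+\cos\vartheta_m\,v_m),$$
where $\vartheta_m\in[0,\pi/2]$ and $v_m$ is a unit vector in $q^\perp\cong\mathbb R^{k+1}$. Both $\sin\vartheta_m=\|\tilde x_m\|$ and $\cos\vartheta_m=\|\tilde x_m-q\|$ are at least $\beta/2$.

Say that $m$ lies in *band* $\nu\in\mathbb Z$ if $(3/2)^\nu\le\tan\vartheta_m<(3/2)^{\nu+1}$. With $\sigma=(2/3)^{|\nu|}$, we then have
$$\sin\vartheta_m\cos\vartheta_m\lesssim\sigma\lesssim r_m,\qquad\sigma\gtrsim\beta .$$
For two angles in the same band,
$$\sin^2(\vartheta-\vartheta')=|\sin^2\vartheta-\sin^2\vartheta'|\,\frac{|\tan\vartheta-\tan\vartheta'|}{\tan\vartheta+\tan\vartheta'}\le\tfrac15|\sin^2\vartheta-\sin^2\vartheta'|.$$
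So, for $m,n$ in the same band,
$$\begin{aligned}\|\tilde x_n-\tilde x_m\|^2&=\sin^2(\vartheta_n-\vartheta_m)+\tfrac14\sin2\vartheta_n\sin2\vartheta_m\,\|v_n-v_m\|^2\\&\le\tfrac15\big|\|\tilde x_n\|^2-\|\tilde x_m\|^2\big|+O(\sigma^2\|v_n-v_m\|^2).\end{aligned}\tag{5.9}$$

*Step 3: The size of a class.* Partition $\mathcal I$ into classes according to the band of $m(i)$ and the dyadic intervals $[2^a,2^{a+1})$ containing $\beta_{m(i)}$, $V_i$ and $Y_i$.

Let $i_1<i_2<\cdots$ be one class, with $Y_i\in[Y,2Y)$. The indices $m(i_\mu)$ are strictly increasing, because $m(i)=m(i')$ with $i<i'$ would give $V_{i'}\ge2V_i$.

Fix $\mu<\mu'$, and put $m=m(i_\mu)$ and $n=m(i_{\mu'})$. We sum $Y_i$ over $i=i_\mu,\dots,i_{\mu'-1}$. The terms $s_{m(i)}^2$ contribute at most $t_n-t_m$. In the sum of the $V_i$, the coefficient of $s_j^2$ is

- zero for $j\le m$;
- at most $2$ for $m<j\le n$, since $m(i)<j$ implies $2^i<Q_j$;
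- at most $2^{i_{\mu'}}/Q_j$ for $j>n$.

Therefore
$$(\mu'-\mu)Y\le3(t_n-t_m)+2s_n^2+V_{i_{\mu'}}\le3(t_n-t_m)+4Y.\tag{5.10}$$

By (5.1) and (5.7), $e_m,e_n\le\min\{\frac12,Y\}$. Hence (5.9) implies
$$\|x_n-x_m\|^2\le\tfrac25(t_n-t_m)+O(Y+\sigma^2\|v_n-v_m\|^2).$$
Insert this in (5.8), absorb the term $\frac45(t_n-t_m)$, and use (5.10). For an absolute constant $K\ge1$, we obtain
$$(\mu'-\mu)Y\le K(Y+\sigma^2\|v_n-v_m\|^2).$$
If we retain every $\lceil2K\rceil$-th member of the class, the corresponding vectors $v_{m(i)}$ satisfy the hypothesis of Lemma 5.3 with $X=\sigma^2/Y$. So the class has $O(1+\Phi_k(\sigma^2/Y))$ members.

*Step 4: Summation.* By (5.7), $V_i\ge2c\sigma\beta_{m(i)}$ for an absolute $c>0$. Define the integer $l\ge0$ by
$$2^l\le Y/(c\sigma\beta)<2^{l+1}.$$
Then
$$\beta\le\beta_{m(i)}\le2^{l+1}\beta,\qquad2c\sigma\beta\le V_i\le2^{l+2}c\sigma\beta .$$
So each pair $(\nu,l)$ accounts for $O((l+1)^2)$ classes. Both $|\nu|$ and $l$ are $O(\log(2/\beta))$. By (5.2),
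$$\#\mathcal I\lesssim\sum_{\nu,l}(l+1)^2\Big(1+(2/3)^{|\nu|/2}2^{-l/2}\Phi_k(1/\beta)\Big)\lesssim\log^4(2/\beta)+\Phi_k(1/\beta)\lesssim\Phi_k(1/\beta).$$
Together with (5.6), this proves (5.3).

Finally, (5.2) and (5.3) give $L\lesssim\Phi_k(1/\beta)$. For $k=1$, this says $\beta\lesssim L^{-2}$. For $k=2$, it first gives $1/\beta\gtrsim L$, and then $\beta\lesssim(L\log^2L)^{-1}$. □

Theorem 1.3 now follows from Examples 2 and 3 and Theorems 3.1, 4.2, 5.1, 5.2 and 5.4.

## 6. Projected subgradient CQ algorithm

Fu and Xu [9, (6.2)] also introduced a subgradient version of the CQ method of Nakajo and Takahashi [12]. Its parameters are $\eta>0$ and stepsizes $\lambda_n>0$. For $C=H$ and $\varepsilon_n=0$, it reads
$$\begin{cases}y_n=x_n-(\lambda_n/\eta_n)u_n,\qquad\eta_n=\max\{\eta,\|u_n\|\},\\ C_n=\{z:\|y_n-z\|^2\le\|x_n-z\|^2-2(\lambda_n/\eta_n)\beta_n+\lambda_n^2\},\\ x_{n+1}=P_{C_n\cap W_n}x_0.\end{cases}\tag{6.1}$$
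No choice of stepsizes removes the instability.

**Theorem 6.1.** *Let $\dim H=\infty$ and $0<\eta\le1/2$. For all small $\delta$, and for errors of either type A or type B, there are a convex $1$-Lipschitz function $\varphi$, a point $x_0$ with $\operatorname{dist}(x_0,S)\le1$, and a choice of $u_0$ with the following property. For every positive sequence $(\lambda_n)$, the iterates of (6.1) are all defined, $\|x_n\|\to\infty$, and*
$$\varphi(x_n)-\varphi^*\ge\frac1{\log(1/\delta)}\qquad\text{for all }n.$$

*Proof.* If $\|u_n\|\ge\eta$, then
$$\|y_n-z\|^2=\|x_n-z\|^2+2(\lambda_n/\eta_n)\langle u_n,z-x_n\rangle+\lambda_n^2,$$
so $C_n=H_n$. Apply Theorem 3.1 with $\gamma=1/2$, and note that $2/\sqrt3>1$. □

**Remark 6.2.** In every example of Sections 3 and 4, $\inf_n\|u_n\|>0$. Multiplying the objective and the error by a large constant $G$ therefore transfers the example to (6.1), for any given $\eta$. Error and accuracy are then measured relative to $G$.

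## 7. Conclusions

The exact optimal value and the relaxation of the cuts by $\varepsilon_n$ are both essential to Theorem 1.1. No summability condition on the subgradient errors can replace the relaxation, since a single unaccounted error can make the iterates unbounded.

For unconstrained Lipschitz problems, Theorem 1.3 gives the exact order of the guarantee that remains. It is a power of $\delta$ in dimensions one and two, and only logarithmic from dimension three on. Polyak's method, with the same cuts, attains accuracy $O(\delta)$. For further results on inexact information in methods without forcing, see [7, 11].

Our lower bounds concern (1.2) and (6.1) with a fixed target value. They do not apply to methods that revise the target, such as [4], or that relax each cut by a valid bound on its error.
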